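# Dimension-Free Minimax Regret for Non-Stochastic Control of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-stochastic control, a learner must regulate a linear system under arbitrary bounded disturbances and changing costs nearly as well as the best linear controller in hindsight. For unknown systems and strongly convex costs, the best known regret is $\tilde O(\sqrt T)$ times a polynomial in the dimension, and it requires the disturbances to be fixed in advance. We determine the minimax regret of this problem. For stable systems with $m$ inputs, outputs in any Hilbert space, and smooth strongly convex costs, it is

$$\Theta\Big(\min\Big\{T,\ m\sqrt{T\log(2+T/m^2)}\Big\}\Big).$$

The rate depends on neither the state dimension nor the output dimension, and the logarithm is necessary. It is attained by a first-order method, without spectral assumptions or an initial estimate of the system. We also study disturbances that react to the learner. If inputs are limited to norm $U$, the minimax regret is then $\min\{T,\ m\sqrt T+mT/U^2\}$ up to logarithmic factors. Square-root regret remains possible, but it requires inputs of size about $T^{1/4}$.

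## 1 Introduction

Many control systems have a few actuators and very many sensors. Flexible structures, flows and systems observed through cameras are examples, and their natural models are often infinite-dimensional. Their disturbances are rarely independent or Gaussian. Non-stochastic control (Agarwal et al., 2019) addresses the second difficulty: it allows any bounded disturbance sequence and measures regret against the best linear controller for that sequence.

For unknown dynamics and strongly convex costs, the strongest guarantee is the $\tilde O(\sqrt T)$ bound of Simchowitz (2020). It has two restrictions. It grows polynomially with the number of outputs, so it is vacuous for large systems. It also requires an *oblivious* adversary, which excludes disturbances caused by the learner's own inputs, such as unmodeled nonlinearities.

Perdomo et al. (2021) asked whether regret in continuous control can be free of dimension, and what the right measure of complexity is. They gave a positive answer for independent Gaussian noise and a fixed quadratic cost, with rates governed by the decay of the noise spectrum. An adversarial sequence need not have a decaying spectrum, since it may point in a new direction in every round. To our knowledge, it has remained open whether dimension-free $\sqrt T$ regret is possible in this setting.

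We show that it is, and we find the exact rate. Only the norm of the disturbances and the number of inputs matter.

**Our contributions.**

1. For oblivious disturbances, we determine the minimax regret up to constants, for all $m$ and $T$ and every Hilbert output space (Theorem 3). The upper bound has two parts. The first is a controller that uses the estimated system only to propagate gradients, and never to reconstruct disturbances (Proposition 1). The second is a probing scheme whose spectrum follows that of the disturbances (Lemma 2). The lower bound already holds with one output and a fixed quadratic cost.

2. For adaptive disturbances, we give a deterministic algorithm with regret $O(m\sqrt T\log T)$ on every sequence (Theorem 5). It uses a few large inputs. We prove that these are necessary, and we determine the cost of an amplitude limit up to logarithmic factors (Theorems 4 and 5).

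### 1.1 Related work

**Non-stochastic control.** Agarwal et al. (2019) obtain $\tilde O(\sqrt T)$ regret for known systems and convex costs. Hazan et al. (2020) obtain $\tilde O(T^{2/3})$ for unknown systems. Simchowitz et al. (2020) introduce the disturbance-response formulation of partial observation that we use. They prove $\tilde O(\sqrt T)$ regret for smooth strongly convex costs when the noise has a well-conditioned random component, a condition that bounded noise cannot meet in infinite dimension. Simchowitz (2020), the closest work to ours, removes this component by using an online Newton method, whose analysis depends on the dimension. We take from these two papers the idea of absorbing gradient errors into the negative term supplied by strong convexity. Foster and Simchowitz (2020) treat control of a known system as learning with delays. Xu (2026) studies benchmarks beyond geometrically decaying responses.

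**Stochastic linear-quadratic control.** Simchowitz and Foster (2020) find the optimal dimension dependence under isotropic Gaussian noise. Liu (2026) classifies minimax rates over fixed finite-dimensional families of partially observed systems. In a Hilbert space, Perdomo et al. (2021) obtain regret $T^{1/2+1/(2a)+o(1)}$ when the noise eigenvalues decay as $j^{-a}$, given a warm start or an alignment condition. They also prove a lower bound of order $\min\{T,m\sqrt T\}$ for Gaussian noise. Our lower bound perturbs a system whose inputs have no effect, as in Cassel et al. (2020). Its integration by parts is related to the van Trees argument of Ziemann and Sandberg (2022) and to the fingerprinting lemma of Dwork et al. (2015).

**Identification and adaptive filtering.** Shaping the input spectrum is classical under stationary noise (Ljung, 1999). Wagenmaker and Jamieson (2020) give finite-sample guarantees for adaptive periodic inputs under Gaussian noise. We handle arbitrary sequences by multiplicative weights (Arora et al., 2012). Smoothing frequency samples with a window is standard in worst-case identification (Partington, 1992). Chen and Hazan (2021) use large impulses to identify finite-dimensional systems under adversarial noise. Our update resembles the filtered-gradient methods of active noise control (Kuo and Morgan, 1999).

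## 2 Control setup in a Hilbert space

### 2.1 System and costs

Let $\mathcal Y\ne\{0\}$ be a real separable Hilbert space. Inputs $u_t\in\mathbb R^m$ produce outputs

$$y_t=w_t+\sum_{l\ge1}G_lu_{t-l}\in\mathcal Y ,$$

where all signals vanish for $t\le0$. The operators $G_l:\mathbb R^m\to\mathcal Y$ are unknown. The disturbance $w_t$ is the output that zero input would have produced. Round $t$ has a cost function $f_t:\mathcal Y\times\mathbb R^m\to\mathbb R$.

**Assumption 1.** For known constants $\Gamma\ge1$, $\rho\in(0,1)$ and $0<\alpha\le\beta$:

- $\|G_l\|\le\Gamma\rho^l$ and $\|w_t\|\le1$;
- $f_t(y,u)-\frac\alpha2\|u\|^2$ is convex, $\nabla f_t$ is $\beta$-Lipschitz, and $\|\nabla f_t(0,0)\|\le\beta$.

**Remark 1.** Consider $x_{t+1}=Ax_t+B\bar u_t+d_t$ and $y_t=Hx_t+e_t$, with bounded noises and a state of any dimension. Suppose a known $K_0$ makes $A_0=A+BK_0H$ exponentially stable. Writing $\bar u_t=K_0y_t+u_t$ and rescaling gives our model with $G_l=HA_0^{l-1}B$. A cost that is smooth and strongly convex in $(y,\bar u)$ remains so in $(y,u)$.

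### 2.2 Learning protocol and regret

In round $t=1,\dots,T$, the learner sees $y_t$, chooses $u_t$, pays $f_t(y_t,u_t)$ and then sees $f_t$. Our algorithms use only the gradient at the point played. The horizon $T\ge2$ is known.

The benchmark $\mathcal M$ consists of all sequences $M=(M_l)_{l\ge0}$ of operators $\mathcal Y\to\mathbb R^m$ with $\|M_l\|\le\Gamma\rho^l$. Each generates

$$u_t^M=\sum_{l\ge0}M_lw_{t-l},\qquad y_t^M=w_t+\sum_{l\ge1}G_lu^M_{t-l}.$$

A linear time-invariant feedback law $u=Ky$ corresponds to $M=K(I-GK)^{-1}$. Thus $\mathcal M$ contains every such law whose closed-loop response decays at the stated rate. Define

$$\mathrm{Reg}(M)=\sum_{t=1}^T\big[f_t(y_t,u_t)-f_t(y_t^M,u_t^M)\big],\qquad \mathrm{Reg}=\sup_{M\in\mathcal M}\mathrm{Reg}(M).$$

An *oblivious* adversary fixes $G$, $(w_t)$ and $(f_t)$ in advance. Let $\mathfrak R^{\rm obl}$ be the minimax value of $\mathbb E\,\mathrm{Reg}$ over randomized learners and such adversaries.

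An *adaptive* adversary fixes $G$, but may choose $w_t$ and $f_t$ after seeing $u_1,\dots,u_{t-1}$. The benchmark is evaluated on the realized sequence. Let $\mathfrak R^{\rm ad}(U)$ be the corresponding minimax value for learners that obey $\|u_t\|\le U$.

### 2.3 Constants and filters

The letters $c,C$ denote positive constants that depend only on $\Gamma,\rho,\alpha,\beta$. Put

$$\kappa=\Gamma/(1-\rho),\qquad\gamma=\sqrt\rho .$$

Then $\sum_l\|G_l\|\le\kappa$ and $\|u_t^M\|\le\kappa$. Operators carry the operator norm unless marked $\mathrm{HS}$ for Hilbert–Schmidt. We write $q\otimes z$ for the map $z'\mapsto\langle z,z'\rangle q$.

For a sequence $v$, let $\|v\|_2^2=\sum_{t\in\mathbb Z}\|v_t\|^2$. A filter $D=(D_l)_{l\in\mathbb Z}$ acts by $(Dv)_t=\sum_lD_lv_{t-l}$, and its adjoint by $(D^*v)_t=\sum_lD_l^*v_{t+l}$. Its transfer function is $D(\omega)=\sum_lD_le^{-\mathrm i\omega l}$, acting on the complexified spaces. By Parseval's identity, the $\ell_2$ gains of $D$ and $D^*$ are at most

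$$\|D\|_\infty:=\sup_\omega\|D(\omega)\|\le\sum_l\|D_l\|.$$

## 3 Oblivious disturbances

Our learner first probes the system and then controls it with the resulting model. We describe the second stage first, because it determines what the first stage must estimate.

### 3.1 Warm-up: control with a given model

The usual approach forms $\hat w=y-\hat Gu$ and learns a map from $\hat w$ to inputs. The model error then affects both the features and the gradients. We use instead the identity

$$u^M=My-MGu,$$

which holds whatever inputs the learner plays. Every benchmark input is therefore an exact linear function of the observed history. This function has rank at most $m$, so its Hilbert–Schmidt norm is $O(\sqrt m)$ in any dimension. We learn it directly.

**Algorithm 1.** The arguments are a starting time $t_0$ and a model $\hat G=(\hat G_l)_{|l|\le L}$ with $L\ge1$. The model need not be causal. Let $I=\{t_0+1,\dots,T\}$ and $\eta=\sqrt{mL/T}$.

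- **Features.** Let $z_t=(\gamma^ly_{t-l},\gamma^lu_{t-1-l})_{l\ge0}\in\ell_2(\mathcal Y\times\mathbb R^m)$.
- **Gradients.** Let $(g_t^y,g_t^u)=\nabla f_t(y_t,u_t)$ for $t\in I$, and zero otherwise. Put $q=g^u+\hat G^*g^y$. The vector $q_s$ is known after round $s+L$.
- **Update.** Set $\Theta_t=0$ in the first $L+1$ rounds of $I$. Afterwards, with $s=t-L-1$, set
$$\Theta_t=\Pi_t(\Theta_s-\eta\,q_s\otimes z_s),$$
where $\Pi_t$ is the Hilbert–Schmidt projection onto $\{\Theta:\|\Theta z_t\|\le\kappa\}$. Play $u_t=\Theta_tz_t$.

Interleaving copies to handle a delay follows Weinberger and Ordentlich (2002). Constraining only the current prediction follows Luo et al. (2016).

**Proposition 1.** *Suppose that $\sum_{s\le t_0}\gamma^{t_0+1-s}\|u_s\|\le1$. Let $\Delta=\hat G-G$ and $E_0=t_0+\sum_{s\le t_0}\|u_s\|^2$. On every sequence satisfying Assumption 1, and for every $M\in\mathcal M$, Algorithm 1 satisfies both*

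$$\mathrm{Reg}(M)\le C\big(E_0+\sqrt{mLT}+T\|\Delta\|_\infty^2\big),\tag{1}$$

$$\mathrm{Reg}(M)\le C\big(E_0+\sqrt{mLT}+\|\Delta^*\bar g\|_2^2+T\|\Delta\|_\infty^4\big).\tag{2}$$

*Here $\bar g_t=\nabla_yf_t(y_t^M,u_t^M)$ for $t\in I$, and $\bar g_t=0$ otherwise.*

Against an oblivious adversary, $\bar g$ is deterministic. The main error term in (2) is then controlled by the mean squared error of the model at each separate frequency.

### 3.2 The minimax regret

A disturbance can place all its power at one frequency, where a white probe has little power. We therefore move probing power toward the frequencies whose estimates have been noisiest.

**Algorithm 2.** The arguments are integers $h,N\ge1$. Let $L=4h$, and for $j\in\mathbb Z_L$ let $\omega_j=2\pi j/L$ and $\lambda_{1,j}=1$. For $k=1,\dots,N$, put $\tau_k=(2k-1)L+1$ and do the following.

- **Step 1: Probe.** Set
$$\mu_{k,j}=\frac{\lambda_{k,j}}{2\sum_{j'}\lambda_{k,j'}}+\frac1{2L},\qquad p_{k,s}=\sum_j\sqrt{\mu_{k,j}}\,e^{\mathrm i\omega_js}.$$
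Draw a fresh $\zeta_k$ uniformly from $\{\pm e_1,\dots,\pm e_m\}$. Play $u_{\tau_k+s}=p_{k,s}\zeta_k$ for $-L\le s<L$.
- **Step 2: Reweight.** Set
$$Y_{k,j}=\frac1L\sum_{s=0}^{L-1}y_{\tau_k+s}e^{-\mathrm i\omega_js},\qquad a_{k,j}=\frac{\|Y_{k,j}\|^2}{\mu_{k,j}},\qquad\lambda_{k+1,j}=\lambda_{k,j}\Big(1+\frac{a_{k,j}}{12\kappa^2L}\Big).$$

Finally, let $X_{k,j}=m\,\mu_{k,j}^{-1/2}\,Y_{k,j}\zeta_k^\top$ and $\bar X_j=\frac1N\sum_kX_{k,j}$. Return

$$\hat G_l=\frac{\phi_l}{L}\sum_j\bar X_je^{\mathrm i\omega_jl},\qquad\phi_l=\min\{1,(2-|l|/h)_+\}.$$

By induction on $k$, we have $\mu_{k,j}=\mu_{k,-j}$ and $Y_{k,-j}=\overline{Y_{k,j}}$. Hence the inputs and the operators $\hat G_l$ are real.

**Lemma 2.** *Let $N\ge L\log L$ and $\nu^2=m^2/N+h\rho^{2h}$. Against an oblivious adversary, the error $\Delta=\hat G-G$ of Algorithm 2 satisfies*

$$\sup_\omega\mathbb E\|\Delta(\omega)\|^2\le C\nu^2,\qquad\mathbb E\|\Delta\|_\infty^4\le Ch\nu^4 .$$

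Running Algorithm 2, pausing for $L$ rounds and then running Algorithm 1 gives the upper bound in our main result.

**Theorem 3.** *For all $m\ge1$, $T\ge2$ and $\mathcal Y$,*

$$c\,\mathcal R\le\mathfrak R^{\rm obl}\le C\,\mathcal R,\qquad\text{where }\ \mathcal R=\min\Big\{T,\ m\sqrt{T\log(2+T/m^2)}\Big\}.$$

*The upper bound uses inputs of norm at most $C\sqrt{\log T}$. The lower bound holds with scalar outputs and the fixed cost $\frac\beta2(y^2+\|u\|^2)$.*

The theorem has two consequences.

1. **Additional outputs cost nothing in the worst case.** One sensor and infinitely many sensors give the same minimax rate. Learning the controller contributes only $\sqrt{mT\log T}$. The leading cost comes from identifying the effects of the $m$ inputs.

2. **The logarithm is part of the rate.** About $\log(T/m^2)$ lags of the response are large enough to matter. A periodic disturbance can make all of them relevant at once.

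**Remark 2 (Smoothness).** Bound (1) uses smoothness only through the growth condition $\|\nabla f_t(v)\|\le\beta(1+\|v\|)$, which holds under the assumptions of Simchowitz (2020). Lemma 2 gives $\mathbb E\|\Delta\|_\infty^2\le C\sqrt h\,\nu^2$. With this growth condition in place of smoothness, the same learner therefore has expected regret at most $Cm\sqrt T\log(2+T/m^2)$.

## 4 Adaptive disturbances

Random probing works because an oblivious disturbance is uncorrelated with the probe. An adaptive disturbance can cancel the response to a small probe exactly. The available input amplitude then becomes a parameter of the problem. Throughout this section $U\ge\kappa$, so every benchmark controller respects the limit.

### 4.1 Slow rate for small inputs

**Theorem 4.** *For all $m$, $T$ and $\mathcal Y$,*

$$\mathfrak R^{\rm ad}(U)\ge c\min\Big\{T,\ m\sqrt T+\frac{mT}{U^2\log T}\Big\}.$$

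In particular, inputs of size $O(\sqrt{\log T})$ suffice in Theorem 3, but they force regret of order at least $T/\log^2T$ here. The adversary behind the second term is simple: it adds a constant offset and a dead zone to the system.

### 4.2 Fast rate for impulse probing

A bounded disturbance cannot conceal the response to a large impulse. We apply one impulse per input, read off the responses, and pass them to Algorithm 1.

**Theorem 5.** *There is a deterministic learner with $\|u_t\|\le U$ that satisfies, on every sequence obeying Assumption 1,*

$$\mathrm{Reg}\le C\min\Big\{T,\ m\sqrt T\log T+\frac{mT\log^2T}{U^2}\Big\}.$$

The proof uses only (1), so smoothness may again be replaced by the growth condition of Remark 2. For fixed $m$, Theorems 4 and 5 show that regret $T^{1/2+o(1)}$ is attainable against adaptive disturbances if and only if $U\ge T^{1/4-o(1)}$.

## 5 Conclusion and discussion

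We determined the minimax regret for non-stochastic control of an unknown stable system with smooth strongly convex costs. It depends on the number of inputs and on no other dimension. Adaptive disturbances allow the same rate up to logarithms, provided the learner can apply large inputs.

Two gaps remain. Our bounds for adaptive disturbances differ by logarithmic factors. We also treat the stability margin and the curvature of the costs as constants, and we do not determine the optimal dependence on them.

## Appendix A: Oblivious disturbances

### A.1 Control with a given model

We prove Proposition 1. Fix $M\in\mathcal M$.

**Step 1: Bounded signals.** Assumption 1 gives $\|\nabla f_t(v)\|\le\beta(1+\|v\|)$, and hence $|f_t(v)-f_t(0)|\le2\beta(1+\|v\|^2)$. The benchmark signals are bounded by $C$. Since $G$ is causal and $\|G\|_\infty\le\kappa$,

$$\sum_{t\le t_0}\|y_t\|^2\le2t_0+2\kappa^2\sum_{t\le t_0}\|u_t\|^2.$$

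The first $t_0$ rounds therefore contribute at most $CE_0$ to the regret. The same argument shows that always playing zero has regret at most $CT$.

Let $S_t=\sum_{l\ge1}\gamma^l\|u_{t-l}\|$. We have $S_{t_0+1}\le1$, $S_{t+1}=\gamma(S_t+\|u_t\|)$, and $\|u_t\|\le\kappa$ on $I$. Hence $S_t\le C$ on $I$. Since $\rho=\gamma^2$,

$$\sum_{n\ge0}\gamma^n\|y_{t-n}\|\le\frac1{1-\gamma}+\Gamma\sum_{k\ge1}\|u_{t-k}\|\sum_{l=1}^k\gamma^{k-l}\gamma^{2l}\le\frac{1+\Gamma S_t}{1-\gamma}.$$

Thus $\|y_t\|$, $\|z_t\|$, $\|g_t^y\|$ and $\|g_t^u\|$ are at most $C$ on $I$.

Write $R_I$ for the contribution of $I$ to $\mathrm{Reg}(M)$, and put $\varepsilon=\|\Delta\|_\infty$. We have shown that $R_I\le CT$ for any model. Both (1) and (2) therefore hold whenever $\varepsilon$ exceeds a constant $c_0\in(0,1]$, which we choose in Step 4. From now on, assume $\varepsilon\le c_0$.

**Step 2: The benchmark is linear in the features.** Substituting $w=y-Gu$ gives

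$$u_t^M=\sum_{l\ge0}M_ly_{t-l}-\sum_{l\ge1}(MG)_lu_{t-l},\qquad (MG)_l=\sum_{n=0}^{l-1}M_nG_{l-n}.$$

Thus $u_t^M=\Theta^\star z_t$, where the $l$-th block of $\Theta^\star$ is $\gamma^{-l}\big(M_l,-(MG)_{l+1}\big)$. Since $\|(MG)_l\|\le l\Gamma^2\rho^l$,

$$\|\Theta^\star\|\le\sum_{l\ge0}\gamma^l\big(\Gamma+(l+1)\Gamma^2\big)\le C.$$

The rank of $\Theta^\star$ is at most $m$, so $\|\Theta^\star\|_{\rm HS}^2\le Cm$. Also $\|\Theta^\star z_t\|\le\kappa$, so $\Theta^\star$ lies in each closed convex set onto which the algorithm projects.

**Step 3: Online gradient descent.** Let $\delta_t=u_t-u_t^M$ on $I$, and $\delta_t=0$ elsewhere. For $t\in I$,

$$\|\Theta_t-\eta q_t\otimes z_t-\Theta^\star\|_{\rm HS}^2=\|\Theta_t-\Theta^\star\|_{\rm HS}^2-2\eta\langle q_t,\delta_t\rangle+\eta^2\|q_t\|^2\|z_t\|^2 .$$

The left side is nonnegative. If $t+L+1\le T$, it is at least $\|\Theta_{t+L+1}-\Theta^\star\|^2_{\rm HS}$. We sum over each residue class modulo $L+1$ and use $\|q\|_2\le\|g^u\|_2+(\kappa+1)\|g^y\|_2\le C\sqrt T$. This gives

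$$\langle q,\delta\rangle\le\frac{C(L+1)m}{\eta}+C\eta T\le C\sqrt{mLT}.\tag{3}$$

**Step 4: Model error.** For $t\in I$ we have $y_t-y_t^M=(G\delta)_t+r_t$, where

$$r_t=\sum_{s\le t_0}G_{t-s}(u_s-u_s^M),\qquad\|r_t\|\le\Gamma\rho^{t-t_0-1}\Big(S_{t_0+1}+\frac\kappa{1-\rho}\Big).$$

So $\sum_{t\in I}\|r_t\|\le C$. By the convexity assumption,

$$R_I\le\langle g^u+G^*g^y,\delta\rangle-\frac\alpha2\|\delta\|_2^2+C.$$

Since $g^u+G^*g^y=q-\Delta^*g^y$, inequality (3) gives

$$R_I\le C\sqrt{mLT}+\|\Delta^*g^y\|_2\|\delta\|_2-\frac\alpha2\|\delta\|_2^2.\tag{4}$$

The last two terms sum to at most $\|\Delta^*g^y\|_2^2/(2\alpha)\le CT\varepsilon^2$. This proves (1).

For (2), smoothness gives $\|g^y-\bar g\|_2\le C(\|\delta\|_2+1)$. Therefore

$$\|\Delta^*g^y\|_2\|\delta\|_2\le\frac1\alpha\|\Delta^*\bar g\|_2^2+\frac\alpha4\|\delta\|_2^2+C_1\varepsilon\big(\|\delta\|_2^2+1\big),$$

where $C_1$ does not depend on $c_0$. Take $c_0=\min\{1,\alpha/(4C_1)\}$ and substitute into (4). ∎

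### A.2 Identification

We prove Lemma 2. We use Burkholder's (1988) inequality: martingale differences $D_k$ in a Hilbert space satisfy

$$\mathbb E\Big\|\sum_kD_k\Big\|^4\le81\,\mathbb E\Big(\sum_k\|D_k\|^2\Big)^2.\tag{5}$$

**Step 1: Every frequency receives enough power.** Since $\sum_j\mu_{k,j}=1$, each period of $p_k$ has energy exactly $L$. Any $L$ consecutive inputs thus have total energy at most $2L$. Parseval's identity and the triangle inequality give

$$\sum_j\|Y_{k,j}\|^2=\frac1L\sum_{s=0}^{L-1}\|y_{\tau_k+s}\|^2\le(1+\sqrt2\kappa)^2\le6\kappa^2 .$$

Let $\Phi_k=\sum_j\lambda_{k,j}$. The bounds $\mu_{k,j}\ge1/(2L)$ and $\mu_{k,j}\ge\lambda_{k,j}/(2\Phi_k)$ imply, respectively,

$$a_{k,j}\le12\kappa^2L,\qquad\sum_j\lambda_{k,j}a_{k,j}\le12\kappa^2\Phi_k.$$

The second inequality gives $\Phi_{k+1}\le(1+1/L)\Phi_k$, so $\lambda_{N+1,j}\le Le^{N/L}$. The first allows us to apply $1+x\ge2^x$, valid on $[0,1]$, to each factor of $\lambda_{N+1,j}$. Hence, on every sample path and for every $j$,

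$$\sum_{k=1}^Na_{k,j}\le\frac{12\kappa^2}{\log2}(N+L\log L)\le36\kappa^2N.\tag{6}$$

**Step 2: Bias.** Let $\mathbb E_k$ denote expectation given $\zeta_1,\dots,\zeta_{k-1}$. These variables determine $\mu_k$ and $p_k$. For $0\le s<L$,

$$y_{\tau_k+s}=\sum_{l=1}^{s+L}p_{k,s-l}\,G_l\zeta_k+v_{k,s},$$

where $v_{k,s}$ collects the disturbance and the response to earlier blocks. Because the adversary is oblivious, $v_{k,s}$ is also determined by $\zeta_1,\dots,\zeta_{k-1}$. Using $\mathbb E\zeta_k=0$ and $\mathbb E\zeta_k\zeta_k^\top=I_m/m$, we obtain

$$\mathbb E_kX_{k,j}=\frac1{L\sqrt{\mu_{k,j}}}\sum_{s=0}^{L-1}\sum_{l=1}^{s+L}p_{k,s-l}\,e^{-\mathrm i\omega_js}G_l .$$

Let $G^h(\omega)=\sum_{l=1}^hG_le^{-\mathrm i\omega l}$. Since $\frac1L\sum_sp_{k,s-l}e^{-\mathrm i\omega_js}=\sqrt{\mu_{k,j}}\,e^{-\mathrm i\omega_jl}$, the terms with $l\le h$ sum to $G^h(\omega_j)$. For the other terms we use $\frac1L\sum_s|p_{k,s-l}|\le1$ and $\sum_{l>h}\|G_l\|\le\kappa\rho^h$. This gives

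$$\|\mathbb E_kX_{k,j}-G^h(\omega_j)\|\le\sqrt{2L}\,\kappa\rho^h.\tag{7}$$

In particular $\|\mathbb E_kX_{k,j}\|\le C$, so $\|\mathbb E_kX_{k,j}\|_{\rm HS}^2\le Cm$.

**Step 3: Fluctuations.** We have $\|X_{k,j}\|_{\rm HS}^2=m^2a_{k,j}$. By (6), the differences $D_k=X_{k,j}-\mathbb E_kX_{k,j}$ satisfy $\sum_k\|D_k\|_{\rm HS}^2\le Cm^2N$ on every path. Put $Z_j=\|\bar X_j-G^h(\omega_j)\|$. Then (5) and (7) give

$$\mathbb EZ_j^4\le C\nu^4.\tag{8}$$

**Step 4: Interpolation.** Let $F_n(\omega)=\sum_l(1-|l|/n)_+e^{-\mathrm i\omega l}$ be the Fejér kernel. It is nonnegative, and $\frac1L\sum_jF_n(\omega-\omega_j)=1$ for $n\le L$. The de la Vallée Poussin kernel $V(\omega)=\sum_l\phi_le^{-\mathrm i\omega l}$ equals $2F_{2h}-F_h$. Therefore $\frac1L\sum_j|V(\omega-\omega_j)|\le3$.

By construction, $\hat G(\omega)=\frac1L\sum_jV(\omega-\omega_j)\bar X_j$. The same formula reproduces $G^h$ from its samples. Indeed, for $1\le l\le h$ we have $\phi_l=1$, and no other index in $(-2h,2h)$ is congruent to $l$ modulo $L$. Hence

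$$\|\Delta(\omega)\|\le\frac1L\sum_j|V(\omega-\omega_j)|\,Z_j+\kappa\rho^h.$$

Minkowski's inequality and (8) give the first claim. For the second, $\|\Delta\|_\infty\le3\max_jZ_j+\kappa\rho^h$, and $\mathbb E\max_jZ_j^4\le CL\nu^4$. ∎

### A.3 Upper bound in Theorem 3

Let $x=T/m^2$, and let $x_0\ge2$ be a sufficiently large constant. If $x<x_0$, the learner plays zero, and its regret is at most $CT\le C'\mathcal R$. Otherwise, set

$$h=\Big\lceil\frac{\log x}{\log(1/\rho)}\Big\rceil,\qquad L=4h,\qquad N=\big\lceil m^2\sqrt{x/h}\,\big\rceil,\qquad t_0=(2N+1)L.$$

Since $h=O(\log x)$ and $\gamma^L\le x^{-2}$, a large enough $x_0$ ensures

$$h^3\le x,\qquad N\ge L\log L,\qquad t_0\le24m\sqrt{Th}\le T,\qquad\sqrt L\,\gamma^L\le1-\gamma .$$

Run Algorithm 2, play zero for $L$ rounds, and then run Algorithm 1. All probes have norm at most $\sqrt L$. The last inequality above thus gives the hypothesis of Proposition 1. Moreover,

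$$E_0\le2t_0,\qquad\nu^2\le2\sqrt{h/x},\qquad h\nu^2\le2.$$

Fix $M$. The sequence $\bar g$ is deterministic, and $\|\bar g\|_2^2\le CT$. Let $\bar g(\omega)$ be its Fourier transform. By Parseval's identity and Lemma 2,

$$\mathbb E\|\Delta^*\bar g\|_2^2\le\frac1{2\pi}\int_0^{2\pi}\mathbb E\|\Delta(\omega)\|^2\,\|\bar g(\omega)\|^2\,d\omega\le CT\nu^2 .$$

Now (2) yields

$$\mathbb E\,\mathrm{Reg}(M)\le C\big(m\sqrt{Th}+\sqrt{mhT}+T\nu^2+Th\nu^4\big)\le Cm\sqrt{Th}\le C\mathcal R.$$

The benchmark costs are deterministic, so $\mathbb E\,\mathrm{Reg}=\sup_M\mathbb E\,\mathrm{Reg}(M)$. ∎

### A.4 Lower bound in Theorem 3

We restrict the outputs to a line in $\mathcal Y$. We use the cost $y^2+\|u\|^2$; multiplying it by $\beta/2$ makes it admissible and changes only constants. We construct a random oblivious instance on which no learner improves on zero input in expectation, while a benchmark controller does.

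**Step 1: The instance.** Let $h$ be a power of two and let $\epsilon>0$, with

$$\max\{h^2,2h\}\le T,\qquad\epsilon\sqrt m\le\rho^h/h,\qquad\epsilon^2\le\frac1{2\pi\sqrt{hT}}.\tag{9}$$

Draw $b_1,\dots,b_h\in\mathbb R^m$ with independent entries $b_{lr}$, uniform on $[-\epsilon,\epsilon]$. Set $G_l=b_l^\top$ for $l\le h$, and $G_l=0$ for $l>h$. Then $\|G_l\|\le\rho^l$ and $\|G\|_\infty\le1$.

The Rudin–Shapiro construction (Rudin, 1959) gives signs $s_0,\dots,s_{h-1}$ such that $|\sum_ns_ne^{\mathrm i\omega n}|^2\le2h$ for all $\omega$. Let $d_t=\frac12s_{t\bmod h}$, and set

$$w_t=d_t+\xi_t.$$

Here the $\xi_t$ are independent of each other and of $b$, with density $\varphi(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$. Thus $|w_t|\le1$. The density is continuously differentiable on $\mathbb R$ and has mean zero, and $\int(\varphi')^2/\varphi=4\pi^2$.

Let $\mathbf D$ be the $T\times h$ matrix with entries $d_{t+l}\mathbf 1\{t+l\le T\}$. Up to a permutation, a full period of untruncated rows forms a circulant matrix, whose squared norm is at most $h/2$. The first $T-h$ rows are covered by at most $T/h$ periods. The last $h$ rows have squared Frobenius norm at most $h^2/4$. Hence

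$$\|\mathbf D\|^2\le T/2+h^2/4\le T.\tag{10}$$

**Step 2: No learner beats zero input.** Expectations now include the instance. Let $W=\mathbb E\sum_{t\le T}\|u_t\|^2$. We may assume $W<\infty$, since otherwise the expected regret is infinite. Put $\psi_{lr}=\sum_{t\le T-l}d_{t+l}u_{t,r}$. Because $\xi_t$ is independent of $(Gu)_t$,

$$\mathbb E\sum_{t\le T}\big(y_t^2+\|u_t\|^2-w_t^2\big)\ge W+2\sum_{l,r}\mathbb E[b_{lr}\psi_{lr}].\tag{11}$$

Fix the learner's random seed. The inputs, and hence $\psi_{lr}$, are then functions of the outputs. Given $b$, the outputs have density

$$P_b(y)=\prod_{t\le T}\varphi\Big(y_t-d_t-\sum_l\langle b_l,u_{t-l}(y)\rangle\Big).$$

For each $y$, this is nonnegative and continuously differentiable in $b$. Its derivative therefore vanishes wherever $P_b(y)=0$. Elsewhere, the derivative in $b_{lr}$ equals $P_b(y)\,\sigma_{lr}$, where

$$\sigma_{lr}=-\sum_{t\le T}u_{t-l,r}\,\frac{\varphi'}{\varphi}(\xi_t).$$

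Integration by parts gives

$$\int_{-\epsilon}^{\epsilon}b_{lr}P_b(y)\,db_{lr}=\int_{-\epsilon}^\epsilon\frac{\epsilon^2-b_{lr}^2}2\,\frac{\partial P_b(y)}{\partial b_{lr}}\,db_{lr}.$$

Each $\sigma_{lr}$ is a sum of martingale differences, so $\sum_{l,r}\mathbb E\sigma_{lr}^2\le4\pi^2hW$. By (10), $\sum_{l,r}\mathbb E\psi_{lr}^2\le TW$. These bounds justify multiplying the last identity by $\psi_{lr}$ and integrating over all other variables. We obtain $\mathbb E[b_{lr}\psi_{lr}]=\frac12\mathbb E[(\epsilon^2-b_{lr}^2)\sigma_{lr}\psi_{lr}]$. By Cauchy–Schwarz and (9),

$$2\Big|\sum_{l,r}\mathbb E[b_{lr}\psi_{lr}]\Big|\le\epsilon^2\sqrt{4\pi^2hW}\sqrt{TW}\le W .$$

So the left side of (11) is nonnegative.

**Step 3: A benchmark controller does.** Let $\theta=1/16$ and

$$u_t^M=-\theta\sum_{l=1}^hb_l\,w_{t+l-h}.$$

This controller is causal, and it belongs to $\mathcal M$ by (9). Put $v=\sum_l\mathbb E\|b_l\|^2=mh\epsilon^2/3$. Averaging over $b$ first gives

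$$\mathbb E\|u_t^M\|^2\le\theta^2v,\qquad\mathbb E\big[w_t(Gu^M)_t\big]=-\theta v\,\mathbb E[w_tw_{t-h}]=-\frac{\theta v}4\mathbf 1\{t>h\}.$$

Using $\|G\|_\infty\le1$ and $T-h\ge T/2$,

$$\mathbb E\sum_{t\le T}\big((y_t^M)^2+\|u_t^M\|^2-w_t^2\big)\le Tv\Big(2\theta^2-\frac\theta4\Big)=-\frac{Tv}{128}.$$

Together with Step 2, this shows that $\mathbb E\,\mathrm{Reg}\ge Tmh\epsilon^2/384$. The supremum over fixed instances is at least this average.

**Step 4: Parameters.** Let $x=T/m^2$. Suppose first that $x\ge(2/\rho)^4$. Let $h$ be the largest power of two with $(2/\rho)^{4h}\le x$, and let $\epsilon^2=1/(2\pi\sqrt{hT})$. Then $T\ge16^h$, and

$$\epsilon\sqrt m\le x^{-1/4}\le(\rho/2)^h\le\rho^h/h.$$

So (9) holds. Since $h\ge c\log x$, the regret is at least $cm\sqrt{T\log x}\ge c'\mathcal R$.

If $x<(2/\rho)^4$, take $h=1$ and $\epsilon^2=\min\{\rho^2/m,\ 1/(2\pi\sqrt T)\}$. Again (9) holds, and the regret is at least $c\min\{T,m\sqrt T\}\ge c'T\ge c'\mathcal R$. ∎

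## Appendix B: Adaptive disturbances

### B.1 Lower bound for small inputs

We prove Theorem 4. Theorem 3 already gives $\mathfrak R^{\rm ad}(U)\ge c\min\{T,m\sqrt T\}$. It remains to prove the bound $c\min\{T,mT/(U^2\log T)\}$.

Use scalar outputs and the cost $y^2+\|u\|^2$, as in Appendix A.4. Let

$$\epsilon^2=\min\Big\{\frac{\rho^2}m,\ \frac1{32U^2\log(2^{13}T)}\Big\},\qquad B=m\epsilon^2\le\rho^2.$$

Draw $b$ uniformly from $\{\pm\epsilon\}^m$. Set $G_1=b^\top$, and $G_l=0$ for $l>1$. With $s_t=\langle b,u_{t-1}\rangle$, the adversary plays

$$w_t=\tfrac12-\max\big\{-\tfrac14,\min\{s_t,\tfrac14\}\big\}\in\big[\tfrac14,\tfrac34\big].$$

Thus $y_t=\frac12$ whenever $|s_t|\le\frac14$.

**The learner.** Let $\tilde u$ be the inputs the learner would play if every output were $\frac12$. They are independent of $b$. Let $\mathcal E$ be the event that $|\langle b,\tilde u_t\rangle|\le\frac14$ for all $t\le T$. By Hoeffding's inequality,

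$$\mathbb P(\mathcal E^c)\le2T\exp\Big(-\frac1{32\epsilon^2U^2}\Big)\le2^{-12}.$$

Put $Q=\sum_{t\le T}(y_t^2+\|u_t\|^2-w_t^2)$. On $\mathcal E$, induction gives $u=\tilde u$, and

$$y_t^2-w_t^2=s_t-s_t^2\ge s_t-\|u_{t-1}\|^2.$$

Hence $Q\ge\sum_t\langle b,\tilde u_{t-1}\rangle$ on $\mathcal E$. The event $\mathcal E$ is invariant under $b\mapsto-b$, so $\mathbb E[Q\mathbf 1_{\mathcal E}]\ge0$.

On every path, $y_t^2-w_t^2\ge-2\sqrt B\|u_{t-1}\|\ge-B-\|u_{t-1}\|^2$, so $Q\ge-BT$. Therefore $\mathbb EQ\ge-2^{-12}BT$.

**The benchmark.** Take $u_t^M=-\theta bw_t$ with $\theta=1/64$. Then $y_t^M=w_t-\theta Bw_{t-1}$. For $t\ge2$ we have $w_tw_{t-1}\ge1/16$. So, on every path,

$$\sum_{t\le T}\big((y_t^M)^2+\|u_t^M\|^2-w_t^2\big)\le-\frac{\theta B(T-1)}8+2\theta^2BT\le-2^{-11}BT.$$

It follows that $\mathbb E\,\mathrm{Reg}\ge2^{-12}BT$. Some fixed $b$ attains at least this average, which proves the claim. ∎

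### B.2 Upper bound for impulse probing

We prove Theorem 5. If the minimum in the statement equals $T$, the learner plays zero. Otherwise, set

$$a^2=\min\{U^2,\sqrt T\log T\},\qquad h=\Big\lceil\frac{\log\big(\kappa T/(1-\gamma)\big)}{\log(1/\gamma)}\Big\rceil,\qquad t_0=m(h+1).$$

Since $a\le T$, we have $\kappa\rho^h\le1/a$ and $a\gamma^h\le1-\gamma$.

For $r=1,\dots,m$, play $ae_r$ in round $\tau_r=(r-1)(h+1)+1$, and play zero in the next $h$ rounds. If the horizon ends during this stage, Step 1 of Appendix A.1 bounds the regret by $C(mh+ma^2)$, which suffices. Otherwise, define

$$\hat G_le_r=y_{\tau_r+l}/a\qquad(1\le l\le h),$$

with all other $\hat G_l$ equal to zero. Then run Algorithm 1 with $L=h$. The hypothesis of Proposition 1 holds because $a\gamma^h\le1-\gamma$.

At time $\tau_r+l$, the earlier impulses lie at distinct lags greater than $h$. Hence, for every disturbance sequence,

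$$\|(\hat G_l-G_l)e_r\|\le\frac1a+\sum_{n>h}\|G_n\|\le\frac2a .$$

It follows that $\|\hat G_l-G_l\|\le2\sqrt m/a$ for $1\le l\le h$, and so

$$\|\Delta\|_\infty\le\frac{2h\sqrt m}a+\kappa\rho^h\le\frac{3h\sqrt m}a.$$

By (1) and $h\le C\log T$,

$$\mathrm{Reg}\le C\Big(mh+ma^2+\sqrt{mhT}+\frac{mTh^2}{a^2}\Big)\le C\Big(m\sqrt T\log T+\frac{mT\log^2T}{U^2}\Big).\qquad∎$$
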